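# The price of a point estimate: How far a nonlinear unit can improve on exponential filtering

Claude

*Autonomous unpublished manuscript*

## Abstract

The Dynamic Belief Model (DBM) describes a learner who predicts binary events whose rate is redrawn from a prior with probability $h$ on each trial. Ryali, Reddy and Yu showed that, in volatile environments, DBM is closely approximated by one leaky integrator (EXP), which keeps no record of its own uncertainty. We ask how much better a single variable can do if its dynamics are nonlinear. We fix a Beta prior and let $h\to0$. The mean squared error of DBM is then $O(h\log^2(1/h))$, while that of tuned EXP is of order $h^{1/2}$. We prove that every noise-free learner with one real state variable and order-preserving update and readout has error $\Omega(h^{1/2})$. The proof assumes no continuity, small step size or limit on precision. With internal noise, the bound holds up to a factor $\sqrt{\log(1/h)}$. Order preservation cannot be dropped. Among noise-free rules that update the prediction by Lipschitz maps, with a fixed and sufficiently large Lipschitz constant, the best error is $\Theta(h^{2/3})$. Finally, when only binary guesses are scored, EXP has regret $\Omega(h^{1/2})$ and a bounded counter has regret $O(h^{2/3})$. The counter is optimal in order among noise-free rules that preserve the order of both states and observations.

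## Introduction

Many models of trial-by-trial learning carry a single number from one trial to the next. Examples include the delta rule, rules with different learning rates for good and bad news, bounded accumulators, and one-dimensional attractor models. A Bayesian learner in a changing environment, such as the Dynamic Belief Model (DBM) [1], carries a whole posterior distribution.

Ryali, Reddy and Yu [2] showed that this difference can matter little. They derived a linear filter (EXP) that matches DBM up to $O(\alpha^2)$, where $1-\alpha$ is the probability of a change point. They attributed its economy to its not representing uncertainty, and found in simulations that a fitted EXP also does well in fairly stable environments.

How much is lost by keeping only a point estimate, and how much by updating it linearly? The distinction matters because a nonlinear unit can have arbitrarily fine structure. It can accumulate evidence in its distance from a fixed point, and then move abruptly. Such a unit might hold still during stable periods and yet travel quickly after a change.

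Existing lower bounds do not exclude this possibility. Those for unrestricted learners are of order $h\log(1/h)$ per trial, where $h$ is the frequency of changes [3]. Those for finite-memory estimation count states [4, 5, 6], and a real variable has infinitely many.

We show that it is impossible whenever the update preserves order, so that a higher belief before an observation gives a belief at least as high after it. The main tool is a speed limit. A noise-free unit of this kind that distinguishes two rates $\delta$ apart needs $\Omega(1/\delta)$ trials, up to an additive logarithm, to pass between the corresponding beliefs, *however strong the evidence*. For noise-free learners and a fixed Beta prior, our results as $h\to0$ are as follows.

| Learner | Squared error | Regret in accuracy |
|---|---|---|
| Best EXP | $\Theta(h^{1/2})$ | $\Omega(h^{1/2})$ |
| Best order-preserving unit | $\Theta(h^{1/2})$ | $\Theta(h^{2/3})$, if also monotone in the input |
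| Best $L$-Lipschitz unit, fixed $L\ge185$ | $\Theta(h^{2/3})$ | |
| DBM | $O(h\log^2(1/h))$ | |

Section 1 defines the learners. Section 2 proves the speed limit and the results on squared error, including an extension to $m$-ary data. Section 3 treats predictive accuracy. Section 4 discusses related work and what remains open.

## 1 Learning Models

Throughout, $h=1-\alpha\in(0,1/2]$ and $\Lambda=\log(1/h)$. The positive constants $c,C$ depend only on the prior and may change from line to line. Learners may be tuned to both $h$ and the prior.

### 1.1 Dynamic Belief Model (DBM)

**Environment.** The rate $\gamma_1$ has density $p_0=\mathrm{Beta}(a,b)$, with $a,b>0$. On each later trial, the rate is independently redrawn from $p_0$ with probability $h$, and is otherwise unchanged. Given the rates, the observations $x_t\sim\mathrm{Bern}(\gamma_t)$ are independent. Let $P_0$ and $v$ be the prior mean and variance, and let $\rho>0$ be the minimum of $p_0$ on $[0.1,0.9]$.

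**Prediction.** A learner reports $P_t\in[0,1]$ before seeing $x_t$. Its *error* is

$$\mathcal E=\liminf_{T\to\infty}\frac1T\sum_{t\le T}E(P_t-\gamma_t)^2 .$$

All our upper bounds also hold with $\limsup$. DBM reports $P_{\mathrm{DBM},t}=E[\gamma_t\mid x_{1:t-1}]$, and every learner satisfies

$$E(P_t-\gamma_t)^2=E(P_t-P_{\mathrm{DBM},t})^2+E(P_{\mathrm{DBM},t}-\gamma_t)^2. \tag{1}$$

### 1.2 One-Variable Learners

A one-variable learner has a state $Y_t$ in a Borel set $\mathcal Y\subseteq\mathbb R$, with $Y_1$ fixed, and evolves by

$$Y_{t+1}=f(Y_t,x_t,\omega_t),\qquad P_t=r(Y_t).$$

Here $f$ and $r$ are measurable. The internal noise variables $\omega_t$ are i.i.d. and independent of the environment. The learner is *noise-free* if $f$ does not depend on $\omega$.

**Monotone learners.** The learner is *monotone* if $r$ and every map $f(\cdot,x,\omega)$ are nondecreasing. By the quantile representation, this covers all pairs of stochastically monotone transition kernels, one for each value of $x$.

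**Lipschitz learners.** The learner is *$L$-Lipschitz*, for $L\ge1$, if $P_{t+1}=f(P_t,x_t)$ and both maps $f(\cdot,x):[0,1]\to[0,1]$ are $L$-Lipschitz. These maps may reverse order.

### 1.3 Exponential Filtering (EXP)

We use EXP in the form derived in [2], with $P_1=P_0$ and a freely chosen gain $G\in[0,1]$:

$$P_{t+1}=hP_0+\alpha\big(P_t+G(x_t-P_t)\big).$$

EXP is monotone and noise-free. Its residual obeys

$$P_{t+1}-\gamma_{t+1}=\alpha(1-G)(P_t-\gamma_t)+\alpha G(x_t-\gamma_t)-(\gamma_{t+1}-\alpha\gamma_t-hP_0).$$

The three terms are orthogonal, and the last two have variances $\alpha^2G^2(a+b)v$ and $(1-\alpha^2)v$. For small $h$, the choice $G=\sqrt{2h/(a+b)}$ therefore gives

$$\mathcal E=v\,\frac{\alpha^2G^2(a+b)+1-\alpha^2}{1-\alpha^2(1-G)^2}\sim v\sqrt{2(a+b)h}. \tag{2}$$

For the uniform prior this is $\sqrt h/6$.

### 1.4 A Multi-Scale Benchmark

The following estimator uses the standard method of intersecting confidence intervals [7]. It bounds the error of DBM and will serve as a component in section 2.4.

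**Lemma 1.** *A deterministic automaton with $O(\Lambda^2)$ bits of memory has error at most $Ch\Lambda^2$. By (1), DBM obeys the same error bound.*

*Proof.* Let $J=\lceil\log_2(1/h)\rceil$. For each $0\le j\le J$, cut time into blocks of length $2^j$, and store the number of ones in the current block and in the last complete block. Also store a clock modulo $2^J$.

Let $I_j$ be the set of points of $[0,1]$ within $\sqrt{\Lambda2^{-j}}$ of the mean of the last complete block of length $2^j$. Report the midpoint of the last nonempty set in the sequence $I_0,\ I_0\cap I_1,\ \dots$.

Suppose the current rate has generated $n\ge2$ observations, and put $j=\min\{J,\lfloor\log_2n\rfloor-1\}$. The blocks defining $I_0,\dots,I_j$ all lie in the current run. By Hoeffding's inequality, these intervals all contain $\gamma_t$ except with probability $2(J+1)h^2$. When they do, the report lies in $I_j$ and has squared error at most $4\Lambda2^{-j}\le\Lambda(16/n+4h)$. In the long run, $n$ has probability $h\alpha^n$. The cases $n<2$ contribute at most $2h$, and $\sum_{n\ge1}\alpha^n/n=\Lambda$. □

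## 2 The Limits of One Variable

We first describe the learner's state conditional on the current rate. We then prove the speed limit and deduce that EXP has the optimal order of error. After that, we determine what is gained by giving up monotonicity.

### 2.1 The State Given the Rate

Let $K_p$ be the transition kernel of $Y_t$ under $\mathrm{Bern}(p)$ input. Given a probability law $\nu$ on $\mathcal Y$, define

$$\mu_p=h\sum_{n\ge0}\alpha^n\,\nu K_p^n,\qquad\text{so that}\qquad \mu_p=h\nu+\alpha\mu_pK_p. \tag{3}$$

One should think of $\nu$ as the law of the state at a change point, and of $\mu_p$ as its law given $\gamma_t=p$. The next lemma justifies this without assuming that a stationary law exists.

**Lemma 2.** *Let $\nu$ be the average of the laws of $Y_1,\dots,Y_T$. The average law of $(\gamma_t,Y_t)$ over $t\le T$ is within $1/(hT)$ of $p_0(p)\,dp\,\mu_p(dy)$ in total variation.*

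*Proof.* Let $\nu_t$ be the law of $Y_t$. A rate drawn on trial $s$ is independent of $Y_s$. The average law is therefore a mixture of the measures $p_0(p)\,dp\,\nu_sK_p^n(dy)$ with $s+n\le T$. The weights are $h\alpha^n/T$ for $s\ge2$ and $\alpha^n/T$ for $s=1$. Every term with $s\ge2$ occurs with the same weight in $p_0(p)\,dp\,\mu_p(dy)$. The remaining terms have total weight at most $1/(hT)$. □

Write $e(p)=\int(r-p)^2d\mu_p$. For any $\varepsilon>\mathcal E$, a suitable large $T$ gives a law $\nu$ with

$$\int p_0(p)e(p)\,dp<\varepsilon,\qquad \nu(B)\ge\int p_0(p)\mu_p(B)\,dp-\varepsilon\quad\text{for all Borel }B. \tag{4}$$

We will also use the elementary bound $h\sum_{0\le n<n_0}\alpha^n\ge\frac12\min\{1,hn_0\}$, valid for real $n_0>0$.

### 2.2 A Speed Limit for Monotone Learners

Call $Z\subseteq\mathcal Y$ a *lower set* if it contains every state below any of its members. Lower sets are totally ordered by inclusion. For a monotone learner, the preimage

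$$Z'=\{y:f(y,x,\omega)\in Z\}$$

of a lower set is again a lower set. Iterating with independent draws of $(x,\omega)$ gives the *dual chain* $Z_0,Z_1,\dots$, as in Siegmund duality [8]. We write $E_\theta$ and $\Pr_\theta$ when $x\sim\mathrm{Bern}(\theta)$. Reversing the order of the draws shows that

$$\nu K_\theta^n(Z_0)=E_\theta\,\nu(Z_n). \tag{5}$$

Thus a slow dual chain means a slow learner.

Fix any law $\nu$. A *$\delta$-window* consists of rates $\frac14\le p<q\le\frac34$ with $q-p\le\delta$, and lower sets $Z^-\subset Z^0\subset Z^+$, such that

$$\mu_p(Z^-)\le0.1,\qquad\mu_p(Z^0)\ge0.9,\qquad\mu_q(Z^0)\le0.1,\qquad\mu_q(Z^+)\ge0.9 .$$

It describes a range of states within which the learner tells $p$ from $q$. A lower set $Z$ is *inside* the window if $Z^-\subsetneq Z\subsetneq Z^+$. The following theorem supplies a coordinate in which the window is long and the steps are short.

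**Theorem 1.** *Suppose a monotone learner has a $\delta$-window with $\delta\le1/768$. Then there is a nondecreasing function $\xi$ on lower sets, equal to $0$ for $Z\subseteq Z^-$ and to some $N$ for $Z\supseteq Z^+$, with the following properties. The constants are absolute.*

*(a) $N\ge c/\delta$.*

*(b) $E_\theta|\xi(Z')-\xi(Z)|\le C\Lambda$ for every lower set $Z$ and every $\theta\in[0,1]$.*

*(c) If the learner is noise-free, then $|\xi(Z_n)-\xi(Z_0)|\le C(n+\Lambda)$ along every path of the dual chain.*

*(d) $\Pr_\theta\big((Z^+)'\subseteq Z^-\big)\le C\delta^2$ for every $\theta\in[0,1]$.*

*Proof.* For a lower set $Z$, put

$$M=M(Z)=\mu_q(Z),\qquad M'=M(Z'),\qquad \bar M=E_pM',\qquad s=s(Z)=\tfrac12E_p|M'-\bar M|\le\tfrac14 .$$

The likelihood ratio of $\mathrm{Bern}(q)$ to $\mathrm{Bern}(p)$ is within $4\delta$ of $1$. By (3), also $|M-E_qM'|\le h$. Hence

$$|E_qM'-\bar M|\le8\delta s,\qquad |M-\bar M|\le h+8\delta s\le h+s/8. \tag{6}$$

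So $M(Z_n)$ is nearly a martingale under $p$.

**Step 1: separating the rates requires a long path.** Run the dual chain under $p$ from $Z^0$. Let $\tau$ be the first time it is not inside the window, and set

$$V=E_p\sum_{n<\tau}\alpha^ns(Z_n)<\infty .$$

For bounded $g$, write $\mathcal Dg(Z)=\alpha E_pg(Z')-g(Z)$. Telescoping, with $\alpha^\infty=0$, gives

$$E_p\sum_{n<\tau}\alpha^n\,\mathcal Dg(Z_n)=E_p[\alpha^\tau g(Z_\tau)]-g(Z^0). \tag{7}$$

Take $g=\mu_p-\mu_q$. By (3) and (6), $\mathcal Dg=\alpha(E_qM'-\bar M)\ge-8\delta s$. We have $g(Z^0)\ge0.8$, whereas $g\le0.1$ on lower sets that are not inside the window. Thus $8\delta V\ge0.7$, and

$$V\ge\frac1{12\delta}. \tag{8}$$

**Step 2: the step size varies in a Lipschitz manner.** For $z\in[0,1]$, define

$$u_Z(z)=\min\{E_p(z-M')_+,\ E_p(M'-z)_+\},\qquad S(z)=h+\sup_Zu_Z(z).$$

The first expression in the minimum is the smaller one for $z\le\bar M$, and the second for $z\ge\bar M$. So $u_Z$ is $1$-Lipschitz, vanishes at $0$ and $1$, and rises to its maximum $u_Z(\bar M)=s$ before falling. It follows that $S$ is $1$-Lipschitz and $h\le S\le1$.

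The key point is that the supremum at $z=\bar M(Z)$ is attained by $Z$ itself. Indeed, if $\tilde Z\supseteq Z$, then $\tilde Z'\supseteq Z'$ for each draw, so

$$u_{\tilde Z}(\bar M)\le E_p\big(\bar M-M(\tilde Z')\big)_+\le E_p(\bar M-M')_+=s .$$

If $\tilde Z\subseteq Z$, the other expression in the minimum gives the same bound. One of these inclusions always holds, so

$$S(\bar M)=h+s. \tag{9}$$

Let $I=[M(Z^-),M(Z^+)]$, which contains $[0.1,0.9]$. Define

$$\psi(z)=\int_{I\cap[0,z]}\frac{dy}{S(y)},\qquad \xi(Z)=\psi(M(Z)),\qquad N=\psi(1).$$

By (6) and (9), $S\ge\max\{h,7s/8\}$ between $M$ and $\bar M$. Therefore

$$|\psi(M)-\psi(\bar M)|\le2,\qquad S(\bar M)\le3S(M). \tag{10}$$

**Step 3: proof of (a).** The function $\phi(z)=\int_0^z\psi$ is convex and $N$-Lipschitz, with values in $[0,N]$. Taylor's formula with integral remainder gives

$$E_p\phi(M')-\phi(\bar M)=\int_I\frac{u_Z(z)}{S(z)}\,dz .$$

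Let $Z$ be inside the window, so that $M\in I$. Then $I$ contains an interval of length $s/4$ with endpoint $M$. If $s\ge8h$, every point of this interval is within $s/2$ of $\bar M$, by (6). On it we have $u_Z\ge s/2$, and $S\le2s$ by (9). The integral is then at least $s/16$. For every value of $s$, it is consequently at least $s/16-h/2$.

We may assume $N\le1/(256\delta)$, since otherwise (a) holds. Using (6) again,

$$\mathcal D(\phi\circ M)\ge\frac s{16}-\frac h2-N(h+8\delta s)-hN\ge\frac s{32}-(2N+1)h .$$

Insert this in (7) and use $h\sum\alpha^n=1$ to get $N\ge V/32-(2N+1)$. By (8), $3N+1\ge1/(384\delta)$. Hence $N\ge1/(2304\delta)$.

**Step 4: proof of (b).** Almost everywhere, $|u_Z'(z)|$ equals $\Pr_p(M'<z)$ to the left of $\bar M$ and $\Pr_p(M'>z)$ to the right. Since $S\ge h+u_Z$,

$$E_p|\psi(M')-\psi(\bar M)|\le\int_0^1\frac{|u_Z'(z)|}{h+u_Z(z)}\,dz=2\log(1+s/h).$$

Together with (10), this proves (b) for $\theta=p$. Replacing $p$ by any $\theta$ multiplies a nonnegative one-step expectation by at most $4$.

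**Step 5: proof of (c).** Without noise, each possible value $y$ of $M'$ has probability at least $1/4$ under $p$. For $z$ between $y$ and $\bar M$, this gives $S(z)\ge u_Z(z)\ge|z-y|/4$. Hence

$$S(y)+|z-y|\le S(z)+2|z-y|\le9S(z).$$

We integrate this bound on $1/S$, and then apply it once more at $z=\bar M$:

$$|\psi(y)-\psi(\bar M)|\le9\log\frac{S(y)+|\bar M-y|}{S(y)}\le9\log\frac{9S(\bar M)}{S(y)} .$$

By (10),

$$|\xi(Z')-\xi(Z)|\le2+9\log27+9\log\frac{S(M(Z))}{S(M(Z'))}.$$

Along any path, the last terms telescope to at most $9\Lambda$.

**Step 6: proof of (d).** Let $\lambda=\Pr_p((Z^+)'\subseteq Z^-)$, and suppose $\lambda>0$. From any set inside the window, the chain exits in one step with probability at least $\lambda$. So $E_p\tau\le1/\lambda$.

Since $\mathrm{var}_p(M')\ge4s^2$, (6) gives $\mathcal D(M^2)\ge4s^2-3h-16\delta s$. By (7) and (8),

$$E_p\sum_{n<\tau}\alpha^ns(Z_n)^2\le1+4\delta V\le16\delta V .$$

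The Cauchy–Schwarz inequality now yields $V^2\le16\delta V/\lambda$. Thus $\lambda\le192\delta^2$ by (8). Passing from $p$ to $\theta$ again costs at most a factor of $4$. □

### 2.3 EXP Has the Optimal Order Among Monotone Learners

A learner with typical error $w$ must have on the order of $1/w$ disjoint windows. Each takes on the order of $1/w$ trials to cross. Recovery from a large change therefore takes on the order of $1/w^2$ trials, which is what EXP takes at the same precision.

**Theorem 2.** *Every noise-free monotone learner has $\mathcal E\ge c\sqrt h$. Every monotone learner, with arbitrary internal noise, has $\mathcal E\ge c\sqrt{h/\Lambda}$.*

*Proof.* Change-point trials alone give $\mathcal E\ge hv$, so we may assume that $h$ is small. We may also assume $\mathcal E<\sqrt h$. Take $\varepsilon\in(\mathcal E,\sqrt h)$ and $\nu$ as in (4). Put $w=\sqrt{1000\,\varepsilon/\rho}$, so that $w\le Ch^{1/4}$.

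**Finding the windows.** Call $p\in[0.1,0.9]$ *good* if $e(p)\le w^2/10$. For good $p$, we have $\mu_p(|r-p|\ge w)\le0.1$. By (4), the rates in $[0.1,0.9]$ that are not good have Lebesgue measure at most $0.01$. Applying (4) to the good rates in $[0.1,0.2]$ gives

$$\nu(r\le0.3)\ge c. \tag{11}$$

Place $\lfloor1/(15w)\rfloor$ consecutive intervals $[z,z+6w]$ in $[0.3,0.7]$. All but at most $1/(100w)$ of them contain a good $p\in[z+w,z+2w]$ and a good $q\in[z+4w,z+5w]$. Each such interval gives a $4w$-window, with

$$Z^-=\{r\le z\},\qquad Z^0=\{r\le z+3w\},\qquad Z^+=\{r\le z+6w\}.$$

We obtain between $c/w$ and $C/w$ windows. They are ordered, and no lower set is inside two of them. Let $\xi_i$ and $N_i$ be given by Theorem 1 for window $i$.

**Crossing the windows.** Start the dual chain at $Z_0=\{r\le0.7\}$. We claim that, for all $\theta$,

$$\Pr{}_\theta\big(Z_n\subseteq\{r\le0.3\}\big)\le\tfrac12\qquad\text{for }n<n_0, \tag{12}$$

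where $n_0=c/w^2$ without noise and $n_0=c/(w^2\Lambda)$ in general.

First suppose there is no noise, and consider a path that reaches a subset of $\{r\le0.3\}$. For window $i$, take the first time the path is contained in $Z_i^-$, and the last earlier time it contains $Z_i^+$. By parts (a) and (c), these times differ by at least $c/w-\Lambda$. Between them the path is inside window $i$. Since $\Lambda=o(1/w)$, summing over the windows shows that the path has length at least $c/w^2$.

For the general case, let $N_*=c/w$ be the lower bound in (a), and put

$$\Xi=\sum_i\frac{N_*}{N_i}\,\xi_i .$$

Then $\Xi(Z_0)\ge c/w^2$, and $\Xi$ vanishes on subsets of $\{r\le0.3\}$. We bound its expected decrease in one step from an arbitrary $Z$.

- Terms with $Z\subseteq Z_i^-$ cannot decrease.
- At most one window has $Z$ inside it. By (b), it contributes at most $C\Lambda$.
- If some windows have $Z\supseteq Z_i^+$, let $j$ be the highest. It also contributes at most $C\Lambda$.
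- Terms below $j$ can decrease only if $Z'\subseteq Z_j^-$, which forces $(Z_j^+)'\subseteq Z_j^-$. By (d), this has probability at most $Cw^2$. These terms sum to at most $C/w^2$, so they contribute at most $C$.

Thus $E_\theta(\Xi(Z)-\Xi(Z'))_+\le C\Lambda$. Markov's inequality, applied to the total decrease over $n$ steps, proves (12).

**The cost of crossing.** A lower set that is not contained in $\{r\le0.3\}$ must contain it. Hence (5), (11) and (12) give $\nu K_\theta^n(r\le0.7)\ge c$ for $n<n_0$. For $\theta\in[0.8,0.9]$, it follows that

$$e(\theta)\ge0.01\,\mu_\theta(r\le0.7)\ge c\min\{1,hn_0\}.$$

By (4), and because $\varepsilon$ is small, $\varepsilon\ge chn_0$. This says that $\varepsilon^2\ge ch$ without noise, and $\varepsilon^2\ge ch/\Lambda$ in general. Let $\varepsilon\downarrow\mathcal E$. □

By (2), a noise-free monotone nonlinearity can improve on EXP by at most a constant factor. By (1) and Lemma 1, the bounds of Theorem 2 also hold, for small $h$, for the mean squared distance between the learner's predictions and those of DBM.

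### 2.4 Breakdown Without Monotonicity

Unrestricted maps can store the automaton of Lemma 1 in the low-order digits of the prediction, so some restriction is needed for any separation from DBM by a power of $h$. Bounded slope is a natural alternative to monotonicity. It leads to a different exponent.

**Theorem 3.** *Every $L$-Lipschitz learner has $\mathcal E\ge c\,h^{2/3}/L$. For every $h$, some $185$-Lipschitz learner has $\mathcal E\le Ch^{2/3}$.*

*Proof of the lower bound.* Take $\varepsilon>\mathcal E$, which we may assume is smaller than a suitable constant, and take $\nu$ as in (4). The largest step $d(y)=\max_x|f(y,x)-y|$ is $(L+1)$-Lipschitz.

Let $p\in[0.1,0.9]$. Since $\mu_p\ge\frac12\mu_pK_p$, we have $\int(f(y,x)-p)^2\mu_p(dy)\le20e(p)$ for each $x$. Integrating the inequality $|f(p,x)-p|\le L|y-p|+|f(y,x)-p|$ against $\mu_p$ gives $d(p)\le(L+\sqrt{20})\sqrt{e(p)}$. Hence

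$$\int_{0.1}^{0.9}d(p)^2\,dp\le CL^2\varepsilon. \tag{13}$$

Consider a trajectory that starts in $[0.25,0.45]$ and first leaves $[0.2,0.5]$ after $n$ steps. Its steps in the direction of exit, viewed as closed intervals, cover an interval of length $0.05$. Choose a minimal subcover, so that no point is covered more than twice. Let $\ell_k$ be the lengths of the chosen steps.

The initial part of step $k$, of length $\ell_k/(2L+2)$, lies in $[0.1,0.9]$, and on it $d\ge\ell_k/2$. Therefore

$$2\int_{0.1}^{0.9}d^2\ge\sum_k\frac{\ell_k^3}{8(L+1)}\ge\frac c{Ln^2}.$$

By (13), $n\ge n_0:=c/\sqrt{L^3\varepsilon}$.

Applying (4) to rates in $[0.3,0.4]$ gives $\nu([0.25,0.45])\ge0.1\rho-401\varepsilon\ge c$. From these states, the prediction stays at most $0.5$ at all times $n<n_0$. So $e(\theta)\ge c\min\{1,hn_0\}$ for $\theta\in[0.8,0.9]$. Then (4) gives $\varepsilon\ge chn_0$, that is, $\varepsilon^{3/2}\ge chL^{-3/2}$. □

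*Proof of the upper bound.* We first build an automaton whose prediction moves by at most one grid cell per trial. We then simulate it, with a short delay, by Lipschitz maps.

**The automaton.** Let $W=\lceil h^{-1/3}\rceil$ and $w=1/W$. Run the automaton of Lemma 1, and round its prediction, to within $w$, to a value $wg_t$ with $g_t\in\{0,\dots,W-1\}$. Add an index in the same set that follows $g_t$ by

$$i_{t+1}=i_t+\mathrm{sign}(g_t-i_t).$$

Write $D=|wi_t-\gamma_t|$, $D'=|wi_{t+1}-\gamma_t|$ and $U=|wg_t-\gamma_t|$. Then $|D'-D|\le w$, and either $D'=D-w$ or $D'\le U$. In the first case, $D^3-D'^3\ge wD^2$. In the second, $D'^3-D^3\le3wU^2$ and $D\le U+w$. In both cases,

$$D'^3-D^3+wD^2\le5wU^2+2w^3 .$$

Also $E|wi_{t+1}-\gamma_{t+1}|^3\le ED'^3+h$. Averaging over time makes the cubic terms telescope. By Lemma 1, the prediction $wi_t$ has error at most

$$C(h\Lambda^2+w^2)+h/w\le Ch^{2/3}.$$

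The full state $\sigma_t$ of this automaton, including $i_t$, takes $B=O(\Lambda^2)$ bits.

**A shift register.** On trial $t$, form the symbol

$$A_t=(x_t,\ i_{t+1}-i_t,\ \chi_t)\in\{0,1\}\times\{-1,0,1\}\times\{0,1,\ast\}.$$

The third track is divided into frames of length $B+1$. A frame starting on trial $s$ consists of $\ast$ followed by the bits of $\sigma_s$.

Let $R=2(B+1)$. The last $R$ symbols always contain a complete frame and all inputs since that frame began. They therefore determine all subsequent automaton states up to $\sigma_t$, and the position in the current frame. Consequently, $A_t$ is a fixed function of $(A_{t-R},\dots,A_{t-1},x_t)$. To initialize the register, feed the automaton $R$ dummy zeros before trial $1$.

**The maps.** Identify the 18 symbols with the digits $0,\dots,17$, and set

$$P_t=w\Big(i_{t-R}+\sum_{j=1}^RA_{t-R+j-1}\,37^{-j}\Big).$$

The sum lies in $[0,17/36]$, so $P_t$ determines the integer part and every digit. To obtain $P_{t+1}$, add the move recorded in the first digit to the integer part, drop that digit, and append $A_t$. This defines $f(\cdot,x)$ on the finite set of reachable values.

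Compare two such values and their images under the same input, measuring distance in units of $w$.

- If the integer parts differ by $k\ge1$, the values are at least $k-\frac12$ apart. Their images are at most $k+\frac52$ apart.
- If the integer parts agree but the first digits differ, the values are at least $\frac1{74}$ apart. Their images are at most $\frac52$ apart.
- Otherwise, the values are some distance $\Delta\ge37^{-R}$ apart. Their images are at most $37\Delta+17\cdot37^{-R}\le54\Delta$ apart.

The maps are thus $185$-Lipschitz. Extend them to $[0,1]$ by linear interpolation, and by constants beyond the extreme points. Finally,

$$|P_t-\gamma_t|\le w+|wi_{t-R}-\gamma_{t-R}|+|\gamma_{t-R}-\gamma_t| .$$

The last term is nonzero with probability at most $hR$. Hence $\mathcal E\le C(h^{2/3}+hR)\le Ch^{2/3}$. □

### 2.5 Extension to $m$-ary Data

For $m$ categories and a $\mathrm{Dir}(a_1,\dots,a_m)$ prior, the model of [2] uses a separate filter for each category. The indicator of category $i$ is itself a binary DBM sequence with prior $\mathrm{Beta}(a_i,\sum_{k\ne i}a_k)$. Theorem 2, (2) and Lemma 1 therefore give the following.

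**Corollary 1.** *Fix the Dirichlet prior. Suppose the probability of each category is predicted by a noise-free monotone learner that sees only the indicator of that category. As $h\to0$, the least total squared error is $\Theta(\sqrt h)$, and separate EXP filters attain this order. The $m$-ary DBM has total squared error $O(h\Lambda^2)$.*

## 3 Case Study: Predictive Accuracy

Experiments often record only a choice, and [2] also compares models by their fraction of correct guesses. Let the learner guess $1$ exactly when $P_t>\frac12$. Its *regret*, relative to an observer who knows the rate, is

$$\mathcal R=\liminf_{T\to\infty}\frac1T\sum_{t\le T}E\Big[\,|2\gamma_t-1|\;\mathbf 1\big\{\mathbf 1\{P_t>\tfrac12\}\ne\mathbf 1\{\gamma_t>\tfrac12\}\big\}\Big].$$

We call a guess *wrong* when it differs from that observer's. Lemma 2 gives (4) for this loss as well. Change-point trials give $\mathcal R\ge ch$, so the lower bounds need only be proved for small $h$.

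### 3.1 The Best Monotone Learner

A guesser needs precision only near $\frac12$, so it has just one window to cross.

**Theorem 4.** *Suppose a monotone learner also satisfies $f(y,0,\omega)\le f(y,1,\omega)$ for all $y,\omega$. Then $\mathcal R\ge ch^{2/3}$ if it is noise-free, and $\mathcal R\ge c(h/\Lambda)^{2/3}$ in general. A bounded counter, which is a noise-free learner of this kind, has $\mathcal R\le Ch^{2/3}$.*

*Proof of the lower bound.* We may take $\varepsilon\in(\mathcal R,h^{2/3})$. Choose $\nu$ as in (4) for the present loss. Put $w=\sqrt{10\varepsilon/\rho}$ and $Z^0=\{r\le\frac12\}$.

There are rates $p\in[\frac12-2w,\frac12-w]$ and $q\in[\frac12+w,\frac12+2w]$ with $\mu_p(Z^0)\ge0.9$ and $\mu_q(Z^0)\le0.1$. Otherwise, one of these two intervals would contribute at least $0.2\rho w^2>\varepsilon$ to the loss.

Let $Z^-$ be the states strictly below a $0.1$-quantile of $\mu_p$. Let $Z^+$ be the states at or below a $0.9$-quantile of $\mu_q$. These sets form a $4w$-window, and lower sets satisfy

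$$Z\supsetneq Z^-\ \Rightarrow\ \mu_p(Z)\ge0.1,\qquad Z\subsetneq Z^+\ \Rightarrow\ \mu_q(Z)\le0.9 .$$

Coupling the inputs shows that $\mu_\theta(Z)$ is nonincreasing in $\theta$. By (4), the first condition therefore implies $\nu(Z)\ge c$, and the second implies $\nu(Z)\le1-c$.

Apply Theorem 1 and start the dual chain at $Z^0$. Set $n_0=c/w$ without noise and $n_0=c/(w\Lambda)$ in general, and note that $\Lambda=o(1/w)$.

If $\xi(Z^0)\ge N/2$, parts (a)–(c) give $\Pr_\theta(Z_n\supsetneq Z^-)\ge\frac12$ for $n<n_0$. By (5), $\mu_\theta(Z^0)\ge c\min\{1,hn_0\}$. These guesses are wrong for $\theta\in[0.8,0.9]$.

If $\xi(Z^0)<N/2$, the same parts give $\Pr_\theta(Z_n\subsetneq Z^+)\ge\frac12$ for $n<n_0$. Then $1-\mu_\theta(Z^0)\ge c\min\{1,hn_0\}$. These guesses are wrong for $\theta\in[0.1,0.2]$.

In either case $\varepsilon\ge chn_0$, which gives both bounds. □

*Proof of the upper bound.* Let the state move on $\{1,\dots,2k\}$, up after a one and down after a zero, staying put if it would leave the set. Let $r(y)=y/(2k)$.

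At rate $p=\frac12+u$ with $0<u<\frac12$, the stationary law is proportional to $(p/(1-p))^y$. Under this law, a guess is wrong with probability at most $e^{-4ku}$. Drive the counter and a stationary copy with the same inputs. They have merged by the time the lower one reaches $2k$. Its drift is at least $2u$ until then, so this takes at most $k/u$ trials on average.

For every $\nu$, a guess is thus wrong under $\mu_p$ with probability at most $e^{-4ku}+hk/u$. The case $p<\frac12$ is symmetric. Multiply by $2u$ and integrate against $p_0$, which is bounded on $[\frac14,\frac34]$. Lemma 2 gives $\mathcal R\le Ck^{-2}+2hk$. Take $k=\lceil h^{-1/3}\rceil$. □

### 3.2 Comparison with EXP

Under this loss, EXP does not have the optimal order.

**Proposition 1.** *For every gain $G$, EXP has $\mathcal R\ge c\sqrt h$.*

*Proof.* Put $\eta=h+\alpha G$. Then $P_t=(hP_0+\alpha GY_t)/\eta$, where $Y_1=P_0$ and $Y_{t+1}=(1-\eta)Y_t+\eta x_t$. A constant guess has regret at least $c$. We may therefore assume that EXP guesses $\mathbf 1\{Y_t>y_*\}$ for some $y_*\in[0,1]$.

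Suppose $\eta<\sqrt h$. The covariance of $Y_t$ and $\gamma_t$ tends to $\alpha\eta v/(1-\alpha(1-\eta))\ge v/4$. So $Y_t$ eventually has variance at least $c$. For large $T$ in Lemma 2, this gives $\nu(|Y-y_*|\ge c)\ge c$. From such a state, the guess cannot change for $c/\eta$ trials. It is wrong either for all rates in $[0.1,0.2]$ or for all rates in $[0.8,0.9]$. Hence $\mathcal R\ge c\min\{1,h/\eta\}\ge c\sqrt h$.

Suppose instead that $\eta\ge\sqrt h$. For small $h$ and large $t$, with probability at least $\frac12$ the current rate has generated $n\ge\Lambda/\eta$ observations. Given such an $n$ and $\gamma_t=p\in[\frac14,\frac34]$, we have $|Y_t-p-X|\le h$, where

$$X=\sum_{j<n}\eta(1-\eta)^j(x_{t-1-j}-p),\qquad EX=0,\qquad EX^2\ge c\eta,\qquad EX^4\le C\eta^2 .$$

Hölder's inequality gives $EX_+=EX_-\ge c\sqrt\eta$. By the Paley–Zygmund inequality, each of $X$ and $-X$ exceeds $c_1\sqrt\eta$ with probability at least $c$, for some constant $c_1>0$.

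For $|p-\frac12|\le c_1\sqrt\eta/2$, the state therefore falls on each side of $\frac12$ with probability at least $c$. This produces wrong guesses for $p<\frac12$ if $y_*\le\frac12$, and for $p>\frac12$ otherwise. Integrating over these rates gives $\mathcal R\ge c\eta\ge c\sqrt h$. □

## 4 Discussion

Our results separate the two simplifications made by EXP. When probabilities are scored, linearity costs only a constant factor within the class of noise-free monotone units. Keeping a single ordered variable costs a factor of $h^{-1/2}$ relative to DBM, up to logarithms. For sufficiently stable environments, this qualifies the suggestion in [2] that near-optimal prediction from binary data requires no change detection or gain modulation. A gain that depends on the current estimate and observation does not close the gap either, as long as the update preserves order. These statements are asymptotic, and do not conflict with the success of EXP at the values $\alpha\approx0.7$–$0.8$ fitted to human behavior.

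The closest mathematical precedents concern a fixed coin and finite memory. Hellman and Cover [4] determined the limits of finite-state testing, where saturating counters play a central role. Leighton and Rivest [5] showed that squared error $w^2$ requires on the order of $1/w^2$ states, and Berg, Ordentlich and Shayevitz [9] attained this order deterministically. Our count of $1/w$ windows, each of size $1/w$, parallels the explanation of that bound by Jain and Tyagi [6]. Theorem 1 instead bounds *time*, on a state space that may be a continuum. Theorem 3 shows that this time bound can fail without order, even for a rule that reaches only finitely many states.

Two further ingredients have earlier sources. Using a stationary measure as a coordinate in which random monotone maps have no drift is familiar from the work of Deroin, Kleptsyn, Navas and Parwani [10]. Storing a symbolic computation in the digits of a real state is a standard device [11].

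In cognitive modeling, the trade-off between complexity and accuracy in change-point tasks has been studied for mixtures of delta rules [12] and for a hierarchy of specific strategies [13]. Our lower bounds complement those comparisons by covering every rule in a class. The range of possible rates matters here. If the prior has only two atoms, the exact Bayesian filter is itself a monotone one-variable learner.

Several questions remain. We have not determined the best constants, or whether the logarithmic losses for noisy learners can be removed. We also do not know the smallest Lipschitz constant that permits error $O(h^{2/3})$. The rule that attains this order relies on high numerical precision, and is not proposed as a neural mechanism.
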